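# What Must a Recurrent Learner Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time recurrent learning (RTRL) computes exact gradients online, but its memory is cubic in the width. Element-wise recurrence removes this cost in one layer, and the cost returns when layers are stacked. Which architectures allow some other exact algorithm to do better? We answer this for two broad families by computing the dimension of the learner's *predictive quotient*, in which two histories are identified when they give the same future outputs and gradients. For self-connected tanh units with arbitrary wiring, and for almost every choice of weights, the minimum memory is exactly one register per unit plus one per pair of a weight and a unit downstream of it. For $L$ stacked linear recurrent layers of width $w$, diagonal or dense, with tanh between them, it is exactly $Lw(w+1)+L(L-1)w^3$. No exact multi-layer algorithm with quadratic memory therefore exists in either family.

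The proofs rest on the algebraic independence of a generic network's activations. The lower bounds pass to biased and gated networks. We also show that small inputs can load any sufficiently small admissible pattern into the sensitivities. This gives a bit lower bound for randomized approximate learners, again at almost every choice of weights.

## 1 Introduction

An online learner must report the gradient of the current output without revisiting earlier inputs. RTRL (Williams and Zipser, 1989) does this by carrying the derivative of every unit with respect to every weight. A long line of work seeks architectures for which exact gradients are cheaper. One element-wise recurrent layer has this property (Mozer, 1989; Zucchet et al., 2023; Irie et al., 2024). Irie et al. single out the multi-layer case as a remaining obstacle, and current methods still drop the dependencies between layers (Elsayed et al., 2026).

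Counting the nonzero derivatives does not show that they must be stored. A dense linear recurrence with $n$ units and $m$ inputs has $n^2(n+m)$ of them, yet $n(m+1)$ numbers determine them all (Wilkie and Perkins, 1969; Gupta and Mehra, 1974). Deep or nonlinear networks could hide similar identities, possibly nonlinear ones. To decide whether an architecture is tractable, one must find all such identities at typical weights.

We do so using an idea of Zhang and Xu (2026). They identify hidden states that no future test separates, and show that a state corrector cannot remove any direction of the resulting quotient. We apply this principle to the training algorithm, with future gradients as the tests. Their bound takes the dimension of the quotient as given, and our main task is to compute it. The contributions are:

- a reduction of the memory of exact learners to a Jacobian rank;
- the exact memory of tanh networks with arbitrary wiring, which classifies the wirings that are learnable with memory proportional to their parameter count;
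- the exact memory of deep state-space models; and
- a bit lower bound for approximate learners on almost every network of either family.

## 2 The Geometry of Online Differentiation

Consider a network

$$h_t=F(\theta,h_{t-1},x_t)\in\mathbb R^n,\qquad h_0=0,\qquad y_t=Y(\theta,h_t)\in\mathbb R,$$

where $x_t\in\mathbb R^m$, $\theta\in\mathbb R^p$, and $F,Y$ are real analytic. As in exact RTRL, the weights are held fixed. Let $g_t=\nabla_\theta y_t$ be the total derivative. The gradient of a loss of $y_t$ is a scalar multiple of it. RTRL stores

$$s_t=(h_t,J_t),\qquad J_t=\partial h_t/\partial\theta .$$

**Definition 1 (Exact learner).** An exact learner holds a memory $E_t(x_{1:t})\in\mathbb R^{d_t}$ after step $t$. From this memory and $x_{t+1}$ it computes $y_{t+1}$, $g_{t+1}$ and its next memory. Each $E_t$ must be continuous on some nonempty open set. Write $d_t^*$ for the least possible $d_t$.

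The learner may depend arbitrarily on $\theta$ and $t$, and computation within a step is free. The continuity condition excludes encodings that interleave the digits of several reals. Any program with a bounded number of arithmetic operations, elementary functions and comparisons per step satisfies it, because its execution path is constant on some open set.

Two histories lie in the same *predictive fiber* if every continuation gives them the same outputs and gradients. A learner may merge histories only within a fiber. It will suffice to use one test, which appends $n$ zero inputs:

$$\Psi_t(x_{1:t})=(y_{t+\tau},g_{t+\tau})_{\tau=1}^n .$$

The *rank* of an analytic map will mean the maximal rank of its Jacobian. This maximum is attained on an open set of full measure.

**Theorem 2 (Quotient constraint for learners).** $d_t^*\ge\operatorname{rank}\Psi_t$.

*Proof.* Let $r=\operatorname{rank}\Psi_t$. The open set on which $E_t$ is continuous contains a point where $D\Psi_t$ has rank $r$. It therefore contains an $r$-dimensional disc on which $\Psi_t$ is injective. Since $\Psi_t$ factors through $E_t$, the map $E_t$ is also injective on this disc. Invariance of domain gives $d_t\ge r$. ∎

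### 2.1 From the Quotient to the Reachable States

Call a network *admissible* at $\theta$ if the following hold.

- **(A1)** For all weights, $F$ is odd in $(h,x)$ and $Y$ vanishes at $h=0$.
- **(A2)** At $\theta$, the matrix $D_hF$ is invertible for all $h,x$.
- **(A3)** The map from $h$ to the next $n$ outputs under zero input has an invertible Jacobian $O$ at $h=0$.

Let $r_t$ be the rank of $x_{1:t}\mapsto s_t$, and let $r_\infty=\sup_t r_t$. An admissible network is *saturated with dimension $N$* if $r_\infty=N$ and all its states $s_t$ lie in a linear space $\mathcal S$ of dimension $N$. Saturation says that every identity among the RTRL variables follows from linear ones.

**Proposition 3 (Saturation determines memory).** If a network is saturated with dimension $N$, then $d_t^*=\operatorname{rank}\Psi_t=N$ for all $t\ge N$. If also $m=1$, then $d_t^*=\min\{t,N\}$ for all $t$.

The proof is in Appendix A.1. With a scalar input, an optimal learner thus stores the raw history until time $N$ and then switches to RTRL in a basis of $\mathcal S$.

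## 3 Exact Memory of Nonlinear and Deep Architectures

Below, *generic* means on an open set of full Lebesgue measure, in the weights $\theta$ and a fixed readout vector $c$. Generic statements hold with probability one under any initialization that has a density.

### 3.1 Nonlinear Recurrence with Arbitrary Wiring

A *wiring* specifies which entries of $W$, $U$ and $c$ may be nonzero in

$$h_t=\tanh(Wh_{t-1}+Ux_t),\qquad y_t=c^\top h_t. \tag{1}$$

The permitted entries of $W$ and $U$ form $\theta$. We view them as edges, with $W_{ij}$ pointing from $j$ to $i$. We assume that every unit has a self-loop, is reachable from an input, and has a path to a unit read by $c$. For a weight $\alpha$ pointing into unit $i$, let $R(\alpha)$ be the set of units reachable from $i$, including $i$.

**Theorem 4 (Memory of a wiring).** For every such wiring, the generic network (1) is saturated with dimension

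$$N=n+\sum_\alpha |R(\alpha)| .$$

The entry $J_{k\alpha}$ vanishes unless $k\in R(\alpha)$, so $N$ is what RTRL stores after its structural zeros are dropped. By Proposition 3, no exact learner can save even one more register. For a dense network this remains true with a single input channel and a single read unit.

The formula also classifies the tractable wirings. **A family of wirings admits exact online learning with memory $O(p)$ at generic weights if and only if its average weight has $O(1)$ units downstream.**

### 3.2 Stacked Linear Recurrence

State-space models keep the recurrence linear, so they inherit the identities of linear systems. For $\ell=1,\dots,L$, let

$$h^\ell_t=A^\ell h^\ell_{t-1}+B^\ell u^{\ell-1}_t\in\mathbb R^{n_\ell},\qquad u^\ell_t=\tanh(C^\ell h^\ell_t)\in\mathbb R^{w_\ell}, \tag{2}$$

with $u^0_t=x_t$, $w_0=m$ and $y_t=c^\top u_t^L$. All of $A^\ell,B^\ell,C^\ell$ are trained, and $B^\ell,C^\ell$ are dense. The $A^\ell$ may be real diagonal, complex diagonal, or dense. A complex unit is a $2\times2$ rotation-scaling block and counts as two real units.

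**Theorem 5 (Memory of a deep state-space model).** In all three parametrizations, the generic network (2) is saturated with dimension

$$N=\sum_{\ell=1}^L n_\ell\,(1+w_{\ell-1}+P_{\ell-1}),\qquad P_\ell=\sum_{j=1}^{\ell}n_j(w_{j-1}+w_j).$$

The term $n_\ell(1+w_{\ell-1})$ is the classical cost of one linear layer. The number $P_{\ell-1}$ counts the parameters below layer $\ell$ modulo changes of state basis. Each of them costs a full register in every unit of layer $\ell$.

| Architecture | Parameters | Exact memory $N$ |
|---|---|---|
| Dense tanh layer | $n(n+m)$ | $n+n^2(n+m)$ |
| Independent dense tanh blocks of size $b$ | $n(b+m)$ | $n+nb(b+m)$ |
| $L$ densely stacked element-wise tanh layers | $Lw(w+1)$ | $Lw(w+2)+\binom L2w^2(w+1)$ |
| $L$ diagonal state-space layers | $Lw(2w+1)$ | $Lw(w+1)+L(L-1)w^3$ |
| $L$ dense state-space layers | $3Lw^2$ | $Lw(w+1)+L(L-1)w^3$ |

*Table 1. Exact memory at generic weights. In the last three rows, all widths and state sizes, including the input width, equal $w$.*

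For example, four diagonal layers of width 256 have about $5.3\times10^5$ parameters and need about $2.0\times10^8$ registers.

Model (1) places a one-step delay between stacked layers. The third row, read from the top layer, is unchanged without these delays. The undelayed state is obtained by advancing layer $\ell$ by $\ell-1$ steps. This needs no new input and is a block-triangular local diffeomorphism.

### 3.3 Why No Nonlinear Identity Exists

Both theorems follow from the next lemma. An *activation* is a coordinate $h_{t,i}$ in (1), or $u^\ell_{t,j}$ with $\ell\ge1$ in (2), regarded as a function of the inputs.

**Lemma 6 (Free activations).** In (1), and in (2) with real diagonal $A^\ell$, the following holds for almost every $\theta$. The input coordinates and all activations that are not identically zero are algebraically independent over $\mathbb R$. In (1), no activation with $t\ge n$ is identically zero. In (2), none is.

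A scalar input cannot steer the units independently. However, a rank deficiency is a polynomial identity in the inputs and activations, and in such an identity the lemma lets us treat them as unrelated indeterminates. Comparing coefficients then excludes the deficiency. Appendices A.2–A.4 give the proofs.

The lower bounds extend to richer models.

**Corollary 7 (Inheritance).** Let an analytic model have parameters $(\theta,\psi)\in\mathbb R^p\times\mathbb R^q$. Suppose that along some sequence $\psi_j$ its outputs converge to those of (1) or (2), together with their derivatives of order at most two in $(\theta,x)$. Then, for generic $c$ and almost every $(\theta,\psi)$, it has $d_t^*\ge N$ for all $t\ge N$.

*Proof.* Fix $t\ge N$. By Proposition 3, some $N\times N$ minor of $D\Psi_t$ is nonzero at some $(\theta,x)$ in the limiting model. The same minor is nonzero at $(\theta,\psi_j,x)$ for large $j$. By analyticity it is nonzero at $x$ for almost every $(\theta,\psi)$. Apply Theorem 2 and intersect over $t$. ∎

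This covers biases, trainable skip connections and input-dependent transitions that are switched off at $\psi=0$. It also covers the GRU, which tends to (1) when its gates are held open by large biases.

## 4 Finite Precision and Randomized Learners

Approximate learners have finitely many bits and may err, so a dimension count does not constrain them directly. We need to know which gradients the inputs can produce.

**Theorem 8 (Playback).** For a saturated network, there is a time $T$ at which the states reachable with inputs in $[-1,1]^m$ contain a neighborhood of $0$ in $\mathcal S$.

The proof is in Appendix A.5. If $s_T=(0,J)$, then under zero input the next $n$ gradients are the rows of $OJ$. For a generic dense tanh network, any $n$ sufficiently small vectors in $\mathbb R^p$ can therefore appear as consecutive gradients, while the inputs and hidden states are all zero.

An *$M$-bit learner* carries $M$ bits between steps. It has unlimited computation and a free random string, and it is told the current hidden state exactly.

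**Theorem 9 (Bits at fixed weights).** For every network saturated with dimension $N>n$, there are $T_0$ and $\eta>0$ with the following property. Let $\rho\in(0,1]$. If an $M$-bit learner satisfies

$$\mathbb E\|\hat g_t-g_t\|^2\le(1-\rho)\|g_t\|^2+\rho\eta^2 \tag{3}$$

for all $t\le T_0$ and all inputs in $[-1,1]^m$, then $M\ge\rho(N-n)/3$.

*Proof.* Put $K=N-n$. The matrices $OJ$ with $(0,J)\in\mathcal S$ form a space of dimension at least $K$. Choose Frobenius-orthonormal $G_1,\dots,G_K$ in it. By Theorem 8 there is $\varepsilon>0$ such that, for each $\sigma\in\{\pm1\}^K$, some history of length $T$ ends with $h_T=0$ and $OJ_T=\varepsilon\sum_j\sigma_jG_j$. Set $T_0=T+n$ and $\eta^2=\varepsilon^2K/(2n)$.

Draw $\sigma$ uniformly, feed its history, and append $n$ zeros. The last $n$ estimates depend only on $Z$, the memory at time $T$ together with the random string. Let $\bar\sigma_j=\mathbb E[\sigma_j\mid Z]$. Projecting onto the $G_j$ shows that their total expected squared error is at least $\varepsilon^2\sum_j(1-\mathbb E\bar\sigma_j^2)$. By (3), it is at most $(1-\rho/2)\varepsilon^2K$. Hence $\sum_j\mathbb E\bar\sigma_j^2\ge\rho K/2$.

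Independence of the signs and Pinsker's inequality now give

$$M\ln2\ \ge\ I(\sigma;Z)\ \ge\ \sum_jI(\sigma_j;Z)\ \ge\ \tfrac12\sum_j\mathbb E\bar\sigma_j^2\ \ge\ \rho K/4 .\qquad∎$$

An unbiased estimator with variance at most $V\|g_t\|^2+\eta^2$ satisfies (3) after multiplication by $\rho=1/(1+V)$. It therefore obeys $M(1+V)\ge(N-n)/3$.

## 5 Discussion and Related Work

The closest earlier results are the low-order sensitivity models for linear systems of Wilkie and Perkins (1969) and Gupta and Mehra (1974). The count $n(m+1)$ in the case $L=1$ of Theorem 5 belongs to that literature. The structural zeros of RTRL are exploited by Mozer (1989), Menick et al. (2021), Zucchet et al. (2023) and Irie et al. (2024). These works give upper bounds. Theorems 4 and 5 determine the optimum over all exact learners, for each architecture and at generic weights.

Unbiased approximations to RTRL were developed by Tallec and Ollivier (2018) and Mujika et al. (2018). Benzing et al. (2019) prove that their compression step has minimum variance among Kronecker sums of a given format. Theorem 9 assumes no format.

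Several tools are borrowed. The predictive quotient, and the passage from a dimension bound to a capacity bound, follow Zhang and Xu (2026). Rank bounds on real-valued messages go back to Abelson (1980). Pulling future input directions back to the present is the accessibility method of Jakubczyk and Sontag (1990). Accessibility of the hidden state alone was studied for recurrent networks by Albertini and Dai Pra (1995). Theorem 8 is a discrete-time relative of the controllability theorem for odd systems of Brunovský (1976). Lemma 6 is an application of a theorem of Ax (1971).

The results have three limits. The exact counts concern bias-free tanh models, and for biased or gated models we prove only the inherited lower bound. Special weights can need less memory than generic ones. Finally, $T_0$ and $1/\eta$ in Theorem 9 depend on the network and may be very large, so that theorem does not exclude cheap approximations at moderate absolute accuracy or on typical data.

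## 6 Conclusion

For tanh networks with arbitrary wiring and for deep state-space models, the memory of exact online differentiation has a closed form. In both families it becomes cubic as soon as two wide recurrent layers are densely stacked on a wide input. *At generic weights, a learner on a long stream can discard the linear redundancies of RTRL and nothing more.*

## Impact Statement

This work is theoretical. Its formulas let designers of streaming and neuromorphic systems compute the memory needed for exact gradients from the architecture alone.

## Appendix A. Proofs and Technical Details

### A.1 Proof of Proposition 3

Write $\Psi_t=\Gamma\circ s_t$, where $\Gamma(h,J)=(\mathbf Y,\ \partial_\theta\mathbf Y+D_h\mathbf Y\,J)$ and $\mathbf Y(\theta,h)$ lists the next $n$ outputs under zero input. The Jacobian of $\Gamma$ is block triangular with diagonal blocks $D_h\mathbf Y$. By (A3) it is invertible near $h=0$. The rank $r_t$ is attained at arbitrarily small inputs, so $\operatorname{rank}\Psi_t=r_t$.

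By (A1), $s_{t+1}(0,x)=s_t(x)$, so $r_t$ is nondecreasing. Suppose that $r_{t+1}=r_t$, and let $x^*$ attain $r_t$. Then $(0,x^*)$ attains $r_{t+1}$. By the constant rank theorem, $s_{t+1}$ maps a neighborhood of $(0,x^*)$ onto an $r_t$-dimensional manifold, and $s_t$ is a submersion into that manifold near $x^*$. Hence $s_{t+1}=s_t\circ\chi$ near $(0,x^*)$, for some smooth $\chi$.

It follows that $s_{t+2}(\omega,x')=s_{t+1}(\chi(\omega),x')$ on an open set, so $r_{t+2}=r_{t+1}$. The rank thus increases strictly until it stops for good. This gives $r_t\ge\min\{t,N\}$, and Theorem 2 gives the lower bounds.

For the upper bounds, store the coordinates of $s_t$ in $\mathcal S$, or the $mt$ inputs while these are fewer. ∎

We will also use a consequence of (A2). The update $s_t\mapsto s_{t+1}$ has a block-triangular Jacobian with diagonal blocks $D_hF$, so this Jacobian is invertible. Comparing dimensions gives:

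**(S)** If $r_T=r_\infty$ and $T'>T$, then every column of the input Jacobian $Ds_{T'}$ is in the span of the columns belonging to $x_{1:T}$.

### A.2 Proof of Lemma 6

We use the following theorem.

> **Theorem (Ax, 1971).** Let $f_1,\dots,f_k$ be complex power series in $x_1,\dots,x_q$ with zero constant terms, linearly independent over $\mathbb Q$. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+\operatorname{rank}(\partial f_i/\partial x_j)$ over $\mathbb C$.

Fix a horizon, and let $q$ be the number of input coordinates up to it. Write each activation as $\tanh z$. In (1), discard those with $t$ smaller than the distance from the inputs to the unit, since they are identically zero. These distances are at most $n$. Let $r$ preactivations $z$ remain.

Consider the coefficients of $x_1$ in their linear parts, as polynomials in $\theta$.

- In (1), the coefficient of $x_{1,l}$ in $z_{t,i}$ is $(W^{t-1}U)_{il}$. Because of the self-loops, it is nonzero for some $l$. Each monomial is the edge multiset of a walk from an input, and so determines both the length $t$ and the endpoint $i$.
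- In (2), the coefficient of $x_{1,1}$ in $z^\ell_{t,j}$ is nonzero. Each monomial has degree $t-1$ in the entries of the $A$ matrices. It contains one entry from each of $C^1,\dots,C^\ell$, the last from row $j$. It therefore determines $(t,\ell,j)$.

Different preactivations thus contribute disjoint sets of nonconstant monomials. For any nontrivial rational combination of preactivations and inputs, the linear part is then a nonzero polynomial map of $\theta$. There are countably many such combinations. So for almost every $\theta$, the $r+q$ functions $2z$ and $x$ are linearly independent over $\mathbb Q$.

These functions vanish at $x=0$, and their Jacobian has rank $q$. By Ax's theorem, $\mathbb C(x,z,e^x,e^{2z})$ has transcendence degree at least $r+2q$. Each $z$ is a linear combination of inputs and activations, and $\tanh z$ is a Möbius function of $e^{2z}$. The field is therefore generated by the $r+2q$ functions $x$, $e^x$ and $\tanh z$, which must be algebraically independent. Finally, intersect over all horizons. ∎

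From now on, $\mathbb F_T$ is the field generated over $\mathbb R$ by the inputs and activations up to time $T$. The entries of $s_T$ and $Ds_T$ are polynomials in these generators, and $r_T$ is the rank of $Ds_T$ over $\mathbb F_T$.

### A.3 Proof of Theorem 4

**Generic conditions.** Let $V=W^{-1}$. For almost every $\theta$:

- $W$ is invertible;
- $V_{ki}\ne0$ whenever $i$ reaches $k$; and
- $(VU)_{il}\ne0$ whenever input $l$ reaches $i$.

Each condition is the nonvanishing of a rational function. All hold when $W$ is the identity minus a small multiple of the adjacency matrix and the permitted entries of $U$ are positive. Conditions (A1) and (A2) follow.

For (A3), the rows of $O$ are $c^\top W^\tau$, and one example with $\det O\ne0$ suffices. Keep a forest of shortest paths to the read units, with edge weights one. Use distinct nonzero self-loop weights, and let $c$ indicate the read units. The eigenvector for $W_{ii}$ is nonzero exactly on the path from $i$ to its root, so $c$ does not annihilate it. The Vandermonde determinant gives $\det O\neq0$.

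Let $\mathcal S$ be the $N$-dimensional space of pairs $(h,J)$ with $J_{k\alpha}=0$ for $k\notin R(\alpha)$. It contains every $s_t$. We show that $r_\infty=N$ under the conditions above and the conclusion of Lemma 6. By A.1 this is equivalent to $r_N=N$, which is an open condition on $\theta$.

**A deficiency gives an identity.** Suppose that $r_T=r_\infty<N$, with $T\ge n$. For a vector function $f$ of the weights, write $\mathsf j(f)=(f,\partial_\theta f)$, evaluated at $\theta$.

Let $a=Wh_T$. Then $\mathsf j(a)$ is a linear function of $s_T$ with values in $\mathcal S$. Hence some nonzero covector $(\mu,\Lambda)$ over $\mathbb F_T$, with $\Lambda_{k\alpha}=0$ for $k\notin R(\alpha)$, annihilates $\partial_\nu\mathsf j(a)$ for every coordinate $\nu$ of $x_{1:T}$.

Fix an input channel $l$. By (S), there are $\gamma_\nu\in\mathbb F_{T+3}$ with

$$\partial s_{T+3}/\partial x_{T+3,l}=\sum_\nu\gamma_\nu\,\partial_\nu s_{T+3}. \tag{4}$$

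Let $D_\tau=\operatorname{diag}(1-h_{T+\tau}^2)$ and $\Pi=D_3WD_2WD_1$. For all weights near $\theta$, the chain rule gives

$$\partial_\nu h_{T+3}=\Pi\,\partial_\nu a,\qquad \frac{\partial h_{T+3}}{\partial x_{T+3,l}}=\Pi Z,\qquad Z=D_1^{-1}VD_2^{-1}VUe_l .$$

Treat the $\gamma_\nu$ as constant in the weights. Then (4) says that $\mathsf j\big(\Pi(Z-\sum_\nu\gamma_\nu\partial_\nu a)\big)=0$. Since $\Pi$ is invertible, the product rule gives $\mathsf j(Z)=\sum_\nu\gamma_\nu\partial_\nu\mathsf j(a)$. Writing $\delta_k=\sum_\alpha\Lambda_{k\alpha}\,\partial/\partial\theta_\alpha$, we obtain

$$\sum_k(\mu_k+\delta_k)Z_k=0. \tag{5}$$

**Comparing coefficients.** Put $u=h_{T+1}$, $v=h_{T+2}$, $x'=x_{T+2}$ and $\beta_{ki}=V_{ki}(VU)_{il}$. Let $z$ and $z'$ be the preactivations of $u$ and $v$. Then

$$Z_k=\sum_i\frac{\beta_{ki}}{(1-u_k^2)(1-v_i^2)} .$$

Since $\delta_kv_i=(1-v_i^2)\delta_kz_i'$, equation (5) becomes

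$$\sum_i\frac{X_i+2v_iX'_i}{1-v_i^2}=0,\qquad X_i=\sum_k(\mu_k+\delta_k)\frac{\beta_{ki}}{1-u_k^2},\qquad X'_i=\sum_k\frac{\beta_{ki}\,\delta_kz_i'}{1-u_k^2}.$$

By Lemma 6, the coordinates of $u,v,x'$ are independent indeterminates over $\mathbb F_T(x_{T+1})$. Neither $X_i$ nor $X_i'$ involves $v$. The residues at $v_i=\pm1$ therefore give $X_i=X_i'=0$ for every $i$.

Next,

$$\delta_kz_i'=\underbrace{\sum_j(\delta_kW_{ij})u_j+\sum_{l'}(\delta_kU_{il'})x'_{l'}}_{L_{ki}}+\sum_jW_{ij}(1-u_j^2)\,\delta_kz_j ,$$

where $\delta_kz_j\in\mathbb F_T(x_{T+1})$. The form $L_{ki}$ is linear in $(u,x')$, and the last sum is even in these variables. Expand $X_i'=0$ as a power series in $(u,x')$. Its cubic part is

$$\sum_k\beta_{ki}\,u_k^2\,L_{ki}=0 .$$

The monomials $u_k^2u_j$ and $u_k^2x'_{l'}$ are all distinct, so $\beta_{ki}L_{ki}=0$ for all $k,i$.

Given $i$, choose a channel $l$ that reaches it. Then $\beta_{ki}\ne0$ for every $k$ reachable from $i$. The coefficients of $L_{ki}$ are the entries $\Lambda_{k\alpha}$ for the weights $\alpha$ pointing into $i$. Hence $\Lambda=0$.

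Now $X_i=\sum_k\mu_k\beta_{ki}/(1-u_k^2)=0$ gives $\mu_i\beta_{ii}=0$, so $\mu=0$. This contradicts the choice of $(\mu,\Lambda)$. ∎

### A.4 Proof of Theorem 5

We begin with real diagonal $A^\ell$. Assume that all the eigenvalues are distinct and nonzero, that $B^\ell$, $C^\ell$ and $C^\ell B^\ell$ have no zero entries, and that the conclusion of Lemma 6 holds. This excludes a null set.

**Admissibility.** Conditions (A1) and (A2) are immediate. In the linearization at rest, the eigenvector for $\lambda=A^\ell_{kk}$ produces the output

$$c^\top G_L\cdots G_{\ell+1}C^\ell e_k,\qquad G_j=C^j(I-A^j/\lambda)^{-1}B^j .$$

When all entries of $B^j,C^j,c$ equal one, this is a positive multiple of $\prod_{j>\ell}\sum_i\lambda/(\lambda-A^j_{ii})$, which is not identically zero. So (A3) holds generically, by the Vandermonde determinant.

**The reduced state.** Scaling row $k$ of $B^\ell$ and inversely scaling column $k$ of $C^\ell$ leaves $z^\ell=C^\ell h^\ell$ unchanged. Derivatives of higher layers with respect to the first row of $C^\ell$ are therefore fixed linear combinations of other derivatives. Let $\Theta_\ell$ consist of the parameters in layers $1,\dots,\ell$ other than these first rows. Then $|\Theta_\ell|=P_\ell$.

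Take a unit of layer $\ell+1$ with eigenvalue $\lambda$ and input row $b$. Store the traces

$$\mathbf e_t=\lambda \mathbf e_{t-1}+u^\ell_t,\qquad f_t=\lambda f_{t-1}+b\cdot \mathbf e_{t-1},\qquad v_{t,\alpha}=\lambda v_{t-1,\alpha}+b\cdot\partial_\alpha u^\ell_t\quad(\alpha\in\Theta_\ell).$$

These are the unit's derivatives with respect to $b$, $\lambda$ and $\Theta_\ell$. Its value is $b\cdot \mathbf e_t$.

Let $S^\ell$ collect the traces of layers $1,\dots,\ell$. Then $S^L$ is a subvector of $s$ with $N$ coordinates, and it determines $s$ linearly. It remains to show that $S^L_t$ has full rank for large $t$. Openness then follows as in A.3.

Let $\xi\in\mathbb R^Q$ collect the traces of layer $\ell+1$. For $\ell\ge1$ they obey

$$\xi_t=\mathcal A\xi_{t-1}+\varphi(S^\ell_t).$$

The components of $\varphi$ for one unit are $u_j=\tanh z_j$, then $0$, then $\sum_jb_j(1-u_j^2)\partial_\alpha z_j$. Here $z_j$ and $\partial_\alpha z_j$ are linear forms in $S^\ell$. The matrix $\mathcal A$ is invertible and has real eigenvalues. Since the $\lambda$ are distinct and $b\ne0$:

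**(E)** Every left eigenvector of $\mathcal A$ is supported on one unit and has zero $f$-component.

**Independence of the driving signals.** We claim that, for $b$ without zero entries, the functions $1$, $u^\ell_j$ and $b\cdot\partial_\alpha u^\ell$ ($\alpha\in\Theta_\ell$) of $S^\ell$ are linearly independent. A relation would give, for all $t$,

$$\kappa_0+\sum_j\kappa_ju^\ell_{t,j}+\sum_jb_j\big(1-(u^\ell_{t,j})^2\big)\,\delta z^\ell_{t,j}=0,$$

where $\delta$ is a directional derivative in $\Theta_\ell$. The quantities $\delta z^\ell$ involve only inputs and lower activations. By Lemma 6, all $\kappa_j$ vanish and $\delta z^\ell\equiv0$.

Now $z_t^\ell=\sum_{i<t}H_iu^{\ell-1}_{t-i}$, where $H_i=C^\ell(A^\ell)^iB^\ell$. Apply $\delta$, using $\delta u^{\ell-1}_j=(1-(u_j^{\ell-1})^2)\delta z_j^{\ell-1}$ for $\ell>1$ and $\delta u^0=0$. The terms linear in $u^{\ell-1}$ give $\delta H_i=0$ for all $i$. For $\ell>1$, the quadratic terms give $\delta z^{\ell-1}\equiv0$, because $H_0$ has no zero entries. Descending, we get $\delta H_i=0$ in every layer up to $\ell$.

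In each layer, $H_i=\sum_k\lambda_k^iC_{\cdot k}B_{k\cdot}$. The sequences $\lambda_k^i$ and $i\lambda_k^{i-1}$ are linearly independent, so $\delta\lambda_k=0$ and $\delta(C_{\cdot k}B_{k\cdot})=0$. Since $C_{1k}\neq0$ and $\delta C_{1k}=0$, we get $\delta B=0$ and then $\delta C=0$. This proves the claim.

**Induction on the layers.** The system $S^1$ is linear, and its $\mathbf e$-components are driven by $x$. By (E), no left eigenvector annihilates its input matrix. It is therefore controllable, so $S^1_t$ eventually has full rank.

Suppose that $S=S^\ell$ has full rank at time $\tau$. Let $\mathbb K$ be the field generated by all inputs and all activations below layer $\ell$, at all times. The entries of $S_t$ and $DS_t$ lie in $\mathbb K$. For every $t\ge\tau$, the Jacobian of $S_t$ in its last $\tau$ inputs has full rank over $\mathbb K$, as one sees by setting the earlier inputs to zero.

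Suppose the rank of $(S_T,\xi_T)$ has reached its limit at some $T\ge\tau$ and is deficient. Choose a nonzero covector $(\mu,\gamma)$ over $\mathbb F_T$ annihilating its Jacobian, and clear denominators. Since $S_T$ has full rank, $\gamma\ne0$.

Put $T'=T+2\tau+Q$. Consider variations $\dot x$ of the inputs at times $T+1,\dots,T'$, with entries in $\mathbb K$. Call such a variation *closed* if $\dot S_{T'}=0$.

The update of $(S,\xi)$ has an invertible block-triangular Jacobian, so (S) applies to it. For a closed variation, it shows that $(0,\mathcal A^{T-T'}\dot\xi_{T'})$ lies in the column space of the Jacobian at time $T$. Therefore

$$\sum_{t=T+1}^{T'}\gamma\mathcal A^{T-t}\,D\varphi(S_t)\,\dot S_t=0. \tag{6}$$

The $t$-th summand is a polynomial in $u^\ell_t$ over the field generated by $\mathbb K$ and $\mathbb F_T$. It vanishes at $u_t^\ell=(1,\dots,1)$, because every term of $D\varphi$ has a factor $1-u_j^2$. By Lemma 6, the coordinates of the $u_t^\ell$ with $t>T$ are independent indeterminates over that field. Setting all these vectors but one to $(1,\dots,1)$ shows that each summand of (6) vanishes.

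For $T+\tau\le t<T+\tau+Q$, a closed variation can have any value of $\dot S_t$. The $\tau$ inputs ending at $t$ produce that value, and the $\tau$ inputs ending at $T'$ close the variation. Hence $\gamma\mathcal A^{T-t}D\varphi(S_t)=0$ for these $Q$ values of $t$.

Fix a generic real history $x_{1:T}$. Then $\gamma$ is a nonzero real covector, and each of these $S_t$ covers an open set as the later inputs vary. By analyticity, $\gamma\mathcal A^{j}\varphi$ is constant for $Q$ consecutive integers $j$. By the Cayley–Hamilton theorem and invertibility of $\mathcal A$, it is constant for all $j$.

The span of the $\gamma\mathcal A^j$ is invariant under $\mathcal A$, so it contains a left eigenvector $\gamma'$, and $\gamma'\varphi$ is constant. By (E), this is a nontrivial relation among the driving signals of one unit, contradicting the claim. Hence $S^{\ell+1}$ eventually has full rank.

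**Dense and complex-diagonal transitions.** Near matrices with simple real spectrum, dense parameters can be written as $(XAX^{-1},XB,CX^{-1})$ with $A$ diagonal. This parametrization by $(X,A,B,C)$ is a submersion. The dense hidden state is $Xh$, and its derivatives are $XJ$ along the diagonal model's parameters and $\dot Xh$ along $X$. The two RTRL states therefore determine each other linearly.

On a nonempty open set of dense parameters, then, any $N+1$ states are linearly dependent. The corresponding minors are analytic in $\theta$, so they vanish everywhere. The states thus span at most $N$ dimensions for all dense parameters. Conditions (A2), (A3) and $r_N\ge N$ are nonvanishing conditions on analytic functions. They hold at a generic diagonal point, so they hold generically.

The same change of basis relates complex-diagonal models to the open set of dense models with simple nonreal spectrum. It preserves admissibility, rank and the dimension of the span. So the nonvanishing conditions hold for some complex-diagonal model, and hence for the generic one. ∎

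### A.5 Proof of Theorem 8

The reachable states have interior in $\mathcal S$, so by analyticity the update maps $\mathcal S$ into itself. Write $s(\omega)$ for the state after an input word $\omega$. By (A1), $s(-\omega)=-s(\omega)$.

Choose a word $\omega^*$, and $N$ of its coordinates, for which the Jacobian of $s$ is invertible. Its determinant at $\epsilon\omega^*$ is a nonzero analytic function of $\epsilon$. For some integer $\kappa\ge1$ and all small $\epsilon>0$, its least singular value is therefore at least $c_1\epsilon^\kappa$.

**Cancellation.** We claim that for every $k\ge1$, some word $\omega$ beginning with $\omega^*$ has $s(\epsilon\omega)=O(\epsilon^k)$. For $k=1$, take $\omega^*$.

Suppose that $s(\epsilon\omega)=\epsilon^kv+O(\epsilon^{k+1})$. If $k$ is even, then $v=0$ by oddness. If $k$ is odd, let $\mathcal T$ be the derivative at $0\in\mathcal S$ of the update by $|\omega|$ zero inputs. Write its characteristic polynomial as $\sum_{j=0}^Na_j\lambda^{N-j}$, with $a_0=1$, and let $b_j$ be the real $k$-th root of $a_j$.

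Feeding $\epsilon b_j\omega$ from a state $s=O(\epsilon^k)$ leads to $\mathcal Ts+\epsilon^ka_jv+O(\epsilon^{k+1})$. For the concatenation $\omega'=(b_0\omega,\dots,b_N\omega)$, the Cayley–Hamilton theorem gives

$$s(\epsilon\omega')=\epsilon^k\sum_ja_j\mathcal T^{N-j}v+O(\epsilon^{k+1})=O(\epsilon^{k+1}).$$

Since $b_0=1$, the word $\omega'$ begins with $\omega^*$. This proves the claim.

**Covering the origin.** Take the word $\omega$ for $k=2\kappa+1$. Let $\Phi_\epsilon(\zeta)=s(\epsilon\omega+\zeta)$, where $\zeta$ perturbs the $N$ chosen coordinates of the prefix.

As $\epsilon\to0$, the state Jacobian of the suffix tends to an invertible matrix. Thus $D\Phi_\epsilon(0)$ has least singular value at least $\varsigma=c_2\epsilon^\kappa$. On the unit ball, $D\Phi_\epsilon$ is Lipschitz with a constant $c_3$ independent of $\epsilon\le1$.

By the quantitative inverse function theorem, the image of the ball of radius $\varsigma/(2c_3)$ contains the ball of radius $\varsigma^2/(4c_3)$ about $\Phi_\epsilon(0)$. This radius has order $\epsilon^{2\kappa}$, while $\Phi_\epsilon(0)=O(\epsilon^{2\kappa+1})$. For small $\epsilon$, the image therefore contains a neighborhood of $0$, and all inputs used lie in $[-1,1]^m$. ∎
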